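\documentclass[10pt]{article}
\usepackage{paralist,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\F}{\mathbf{F}}

\begin{document}

\title{\textbf{Trading Coordinates for Spare Slots\\ in Sublattice Schedules}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that wireless sensors on the lattice $\Z^d$ have a collision-free
schedule whose $m$ time slots are the cosets of a sublattice $\Lambda$. We ask
how many spare slots are needed if the sensors know the directions of the axes
but not their positions, and must choose their slots by looking at nearby
sensors. Let $\rho$ be the least number of generators of $\Z^d/\Lambda$. It is
shown that $\min(d,\rho+1)$ spare slots allow $n$ sensors to schedule themselves
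in $O(\log^* n)$ rounds of the LOCAL model. In particular, two spare slots
suffice for every polyomino that tiles the plane by translation, and for boxes,
crosses, and tiles of prime size in every dimension. With any number $k\ge1$ of
spare slots, a randomized sensor needs to look beyond distance $r$ with
probability at most $r^{-k+o(1)}$. Every sublattice of sufficiently large index
has a tile, not necessarily connected, for which the threshold
$\min(d,\rho+1)$ and all exponents $k$ below it are optimal.
\end{abstract}

\section{Introduction}
Consider a network with one wireless sensor at each point of $\Z^d$. A broadcast
from $x$ disturbs the sensors in $x+N$, where the finite set $N\ni0$ is called
the \textit{prototile}. Each sensor is given one time slot of a repeating frame,
and two sensors may share a slot only if the sets that they disturb are
disjoint. Klappenecker, Lee, and Welch~\cite{klw} proved that $|N|$ slots are
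necessary and sufficient whenever translates of $N$ tile the lattice.

In their schedule, a sensor reads its slot off its position within a tile. Thus
all sensors must agree on one tiling of the entire network. Either their
coordinates are configured in advance, or information has to travel across the
whole network before the schedule can start. The goal of this paper is to find
out how many slots it costs to avoid both.

One spare slot is enough on a line. For $N=\{0,1,2\}$, the assignment
$$\cdots\;123\;\,123\;\,423\;\,413\;\,213\;\,213\;\cdots$$
uses slot 4 to reconcile two parts of the network that have numbered the residue
classes differently. In $d$ dimensions, a subdivision into bounded parts has
places where $d+1$ parts meet, so one might expect to need $d$ spare slots. We
will see that for schedules given by a sublattice $\Lambda$ this is correct in
the worst case, but that the answer is governed by the group $\Z^d/\Lambda$. If
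this group is cyclic, then two spare slots suffice in every dimension.

\paragraph{Related Work.}
A schedule is a proper coloring of a Cayley graph of $\Z^d$. A graph on $n$
vertices with bounded maximum degree $\Delta$ can be colored with $\Delta+1$
colors in $O(\log^*n)$ rounds~\cite{linial}. In our setting this gives $|N-N|$
slots, which can be quadratic in $|N|$. Another standard method covers the
lattice by $d+1$ families of well-separated clusters and gives each family its
own palette. It loses a factor of about $d+1$. For fractional colorings of grids,
where a vertex receives many colors, nearly optimal fast algorithms are
known~\cite{bep}.

Sharp results are available for the nearest-neighbor grid with $d\ge2$, which
has chromatic number two. Gao and Jackson~\cite{gj}, Holroyd, Schramm, and
Wilson~\cite{hsw}, and Brandt et al.~\cite{brandt} showed, in three different
models, that four colors can be assigned locally. Three colors
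cannot~\cite{hsw,brandt,gjks}. Greb\'{\i}k and Rozho\v{n}~\cite{gr} related these
models. They proved that the optimal tail for the radius of a randomized
3-coloring is $r^{-1+o(1)}$, and they constructed local problems with each of the
tail exponents $1,\dots,d-1$. Recent work treats edge colorings for arbitrary
generating sets~\cite{gw} and continuous graph homomorphisms in higher
dimensions~\cite{wang}. The use of one spare color to permute color classes, as
in the example above, also appears in online coloring~\cite{chang}. A theorem of
Greb\'{\i}k, Greenfeld, Rozho\v{n}, and Tao~\cite{ggrt} implies that anonymous
sensors can never manage with exactly $|N|\ge2$ slots. To our knowledge, no bound
on the number of spare slots that is independent of $N$ was known, even for
polyominoes.

\paragraph{Contributions.}
Assume that the cosets of a sublattice $\Lambda$ of index $m\ge2$ form a
collision-free schedule. Let $\rho$ be the least number of generators of
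$\Z^d/\Lambda$, and put
$$\kappa=\min(d,\rho+1).$$
We prove the following results (the model is defined in Section~2).
\begin{compactenum}[1)]
\item A schedule with $m+\kappa$ slots can be computed deterministically in
$O(\log^*n)$ rounds. For polyominoes that tile the plane, and for boxes, crosses,
and tiles of prime size in any dimension, this is at most two more than the
optimum of~\cite{klw}. It also extends the four-color results above to all
bipartite Cayley graphs of $\Z^d$ of finite degree.
\item For every $k\ge1$, anonymous randomized sensors can compute a schedule with
$m+k$ slots in such a way that a sensor looks beyond distance $r$ with
probability at most $r^{-k+o(1)}$.
\item Both bounds are optimal when the conflicts satisfy a condition that we call
thickness. In that case, for $1\le k<\kappa$, the probability in 2) is always
$\Omega(r^{-k})$, and deterministic algorithms need $\Omega(n^{1/d})$ rounds.
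Every sublattice of sufficiently large index has a tile with thick conflicts. The
same lower bounds hold for the L-tromino in the plane.
\end{compactenum}
The proofs rest on the topology of the space of all ways to distribute $m+k$
slots among $m$ cosets. The number $\rho+1$ enters the upper bound through the
cohomology of the groups $(\Z/M\Z)^\rho$, and the lower bound through a conserved
flux.

\section{Sublattice Schedules and Protocols}
Any lattice becomes $\Z^d$ after a choice of basis. We measure distances in the
maximum norm, write $B(x,r)$ for the set of lattice points within distance $r$ of
$x$, and put $[q]=\{1,\dots,q\}$.

A \textit{conflict set} is a finite nonempty set $S=-S$ of nonzero vectors in
$\Z^d$. An assignment $c$ of slots in $[q]$ to some or all lattice points is
\textit{collision-free} if $c(x)\ne c(y)$ whenever $x-y\in S$. The conflict set
of a prototile $N$ with $|N|\ge2$ is $S_N=(N-N)\setminus\{0\}$.

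We call a sublattice $\Lambda$ of finite index \textit{admissible} if
$\Lambda\cap S=\emptyset$. Throughout the paper we write $G=\Z^d/\Lambda$ and
$m=|G|$, we denote the coset of $x$ by $\bar x$, and we define $\rho$ and
$\kappa$ as in the introduction. Giving each coset its own slot yields a
collision-free schedule. If the translates of $N$ by $\Lambda$ tile $\Z^d$, that
is, if $N$ is a set of coset representatives, then $\Lambda$ is admissible for
$S_N$ and $m=|N|$ is the optimal number of slots. Implied constants may depend on
$d$, $S$, $\Lambda$, and the number of slots.

As in~\cite{klw}, the sensors share a clock. They also know $S$, $\Lambda$, and
the directions of the axes. While the schedule is being set up, adjacent sensors
can exchange arbitrary messages reliably in synchronous rounds. This is the LOCAL
model~\cite{linial}, in which the number of rounds is proportional to the
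distance up to which a sensor inspects the network.

In the randomized setting, each sensor $x$ holds a label $\xi(x)$, and the labels
are independent and uniform in $[0,1]$. A \textit{protocol} with $q$ slots is a
sequence of measurable maps $\alpha_r\colon[0,1]^{B(0,r)}\to[q]\cup\{?\}$. The
sensor $x$ applies $\alpha_r$ to $(\xi(x+v))_{v\in B(0,r)}$ for $r=0,1,2,\dots$
and adopts the first answer other than ``?''. The value of $r$ at which this
happens for the sensor $0$ is the \textit{radius} $R$. We require the following:
\begin{compactenum}[\bf P1.]
\item The radius $R$ is almost surely finite.
\item The resulting schedule is almost surely collision-free.
\end{compactenum}
These are the finitary factors of~\cite{hsw} and the uniform algorithms
of~\cite{gr}.

No protocol can produce a schedule that is almost surely constant on the cosets
of $\Lambda$. Indeed, \textbf{P1} implies that $\Pr(c(0)=c(v))$ tends to
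$\sum_a\Pr(c(0)=a)^2$ as $v\to\infty$. If this limit is $1$, then all sensors
choose the same slot, which violates \textbf{P2}.

In the deterministic setting, the network is a large torus $(\Z/t\Z)^d$ whose
$n=t^d$ sensors have distinct identifiers from $[n]$.

One notion will give upper bounds in both settings. By \textit{$h$-local
identifiers} we mean a map $\Z^d\to[(2h+1)^d]$ that takes different values at any
two distinct points within distance $h$. A \textit{local rule} is a
translation-invariant procedure that, for some fixed $h$, computes the output of
each sensor from the $h$-local identifiers within a fixed distance, and that is
correct for every choice of these identifiers. On a torus, $h$-local identifiers
can be computed in $O(\log^*n)$ rounds~\cite[Lemma~17]{brandt}. Hence a local
rule gives a deterministic $O(\log^*n)$ algorithm. By~\cite[Lemma~9 and
Corollary~10]{hsw}, it also gives a protocol for which $1/\Pr(R>r)$ grows at
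least like a tower of exponentials of height $\Omega(r)$.

\paragraph{The space of slot assignments.}
For $q\ge m$, let $X_q$ be the set of nonnegative matrices
$P=(P_{g,a})_{g\in G,\,a\in[q]}$ such that
\begin{compactenum}[\bf X1.]
\item every row has sum $1$, and
\item every column has at most one nonzero entry.
\end{compactenum}
Thus each coset has a probability distribution on the slots, and different
cosets use different slots. Each family $(A_g)_{g\in G}$ of disjoint nonempty
subsets of $[q]$ defines a convex cell of $X_q$, consisting of the matrices whose
row $g$ is supported in $A_g$. This cell is a product of simplices, and its
dimension is $\sum_g(|A_g|-1)\le q-m$. The group $G$ acts by
$(g'P)_{g,a}=P_{g-g',a}$ and permutes the cells freely. The complex $X_q$ is
known as the $m$-fold deleted product of a simplex, or as
$\mathrm{Hom}(K_m,K_q)$. We use the fact, proved in~\cite{bss,bk}, that
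\begin{equation}\label{eq:conn}
X_{m+k}\text{ is $(k-1)$-connected.}
\end{equation}

For a finite abelian group $\Gamma$, let $E_j\Gamma$ be the join of $j+1$ copies
of $\Gamma$. Its points are the nonnegative arrays indexed by
$[j+1]\times\Gamma$ that have total sum $1$ and at most one nonzero entry in each
row. It is a $j$-dimensional simplicial complex on which $\Gamma$ acts freely by
shifting the columns. The union $E\Gamma$ of these complexes is contractible. A
continuous equivariant map is called a \textit{$\Gamma$-map}. By extending over
one orbit of cells at a time, one obtains a $\Gamma$-map from any free
$\Gamma$-complex of dimension $j$ to any $(j-1)$-connected $\Gamma$-space. The
connection between such maps and colorings is familiar from Borsuk graphs; see
for instance~\cite{mf}.

\paragraph{Leaders.}
Suppose that every sensor $x$ has chosen a \textit{leader} $\lambda(x)\in\Z^d$,
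of which it knows only the displacement $\lambda(x)-x$. We say that $\lambda$ is
\textit{$(\ell,j)$-sparse} if it takes at most $j+1$ values on every set of
diameter at most $\ell$. Each leader can serve as an origin for numbering the
cosets. The next lemma interpolates between these numberings.

\begin{lemma}\label{lem:leaders}
Let $\Lambda$ be admissible, and let the quotient map $\Z^d\to G$ be a
composition of homomorphisms $\pi\colon\Z^d\to\Gamma$ and $\Gamma\to G$, where
$\Gamma$ is a finite abelian group. Suppose that there is a $\Gamma$-map
$\Psi\colon E_j\Gamma\to X_q$. Then there are an integer $\ell$ and a
translation-invariant way to compute a slot $c(x)\in[q]$ from the displacements
$\lambda(y)-y$, $y\in B(x,\ell)$, such that $c$ is collision-free whenever
$\lambda$ is $(\ell,j)$-sparse.
\end{lemma}
\begin{proof}
Let $\mu$ be a probability distribution on $\Z^d$ supported on at most $j+1$
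points. For $i\in[j+1]$ and $\gamma\in\Gamma$, put
$$\Theta(\mu)_{i,\gamma}=i\cdot\max_Z\Bigl(\min_{z\in Z}\mu(z)-\max_{z\notin Z}\mu(z)\Bigr)_+ .$$
Here $Z$ ranges over the $i$-element subsets of $\Z^d$ whose lexicographically
first element is mapped to $\gamma$ by $\pi$, and an empty maximum is $0$. Let
$w_1\ge w_2\ge\cdots$ be the values of $\mu$. For each $i$, at most one set $Z$
gives a positive term, namely the set of the $i$ heaviest points when
$w_i>w_{i+1}$. Since $\sum_i i(w_i-w_{i+1})=1$, we have
$\Theta(\mu)\in E_j\Gamma$. The map $\Theta$ is $2(j+1)$-Lipschitz in the maximum
norm, and translating $\mu$ by $v$ shifts $\Theta(\mu)$ by $\pi(v)$.

Let $\ell=2s$, let $\mu_x$ be the distribution of $\lambda(y)$ for a uniformly
chosen $y\in B(x,s)$, and put $P^x=\Psi(\Theta(\mu_x))$. We have
$\|\mu_x-\mu_y\|_\infty\le d\|x-y\|/(2s+1)$, and $\Psi$ is uniformly continuous.
Hence we can choose $s$, independently of $\lambda$, so that corresponding
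entries of $P^x$ and $P^y$ differ by less than $1/q$ whenever $x-y\in S$.

Let $c(x)$ be the least $a$ with $P^x_{\bar x,a}\ge1/q$, which exists by
\textbf{X1}. If $x-y\in S$ and $c(x)=c(y)=a$, then $P^x_{\bar x,a}$ and
$P^x_{\bar y,a}$ are both positive. This contradicts \textbf{X2}, because
$\bar x\ne\bar y$. Finally, translating sensors and leaders by $v$ replaces $P^x$
by $\bar vP^x$ and $\bar x$ by $\bar x+\bar v$. This leaves the row that defines
$c(x)$ unchanged. Therefore each sensor may carry out the computation with itself
as the origin.
\end{proof}

\section{Existence of Local Schedules}
In this section we prove our main result.

\begin{theorem}\label{th:local}
Let $\Lambda$ be an admissible sublattice of index $m$ for a conflict set in
$\Z^d$, and let $\rho$ be the least number of generators of $\Z^d/\Lambda$. Then
some local rule computes a collision-free schedule with $m+\min(d,\rho+1)$ slots.
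\end{theorem}

We first choose the leaders. The construction uses cubes with separated faces, a
device taken from the four-coloring arguments in~\cite{gj,hsw}.

\begin{lemma}\label{lem:cubes}
For every $\ell$, some local rule computes the displacements of an
$(\ell,d)$-sparse choice of leaders.
\end{lemma}
\begin{proof}
Put $r=4d\cdot10^d(2\ell+1)$ and start from $5r$-local identifiers. Going through
the values of the identifiers in increasing order, we greedily select a maximal
set of \textit{centers} at pairwise distances greater than $r$. A ball of radius
$5r$ contains at most $10^d$ centers.

We go through the values once more. Each center $p$ chooses the least integer
$r_p\in[r,2r]$ such that, for every coordinate $i$ and every earlier center $p'$
within distance $5r$, the numbers $p_i\pm(r_p+\frac12)$ differ by more than
$\ell$ from the numbers $p'_i\pm(r_{p'}+\frac12)$. This excludes at most
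$10^d\cdot4d(2\ell+1)=r$ of the $r+1$ candidates. Let $\lambda(x)$ be the
lexicographically first center $p$ with $x\in B(p,r_p)$. It exists because the
set of centers is maximal.

Let $W$ have diameter at most $\ell$. We say that a set \textit{splits} $W$ if it
contains some but not all points of $W$. If $B(p,r_p)$ splits $W$, then for some
$i$ one of the numbers $p_i\pm(r_p+\frac12)$ lies between the $i$th coordinates
of two points of $W$. The centers of two cubes that meet $W$ are within distance
$5r$, so each $i$ accounts for at most one cube. Hence at most $d$ cubes split
$W$. If $x,y\in W$ and $\lambda(x)$ precedes $\lambda(y)$, then the cube of
$\lambda(x)$ contains $x$ but not $y$. Thus $\lambda$ takes at most $d+1$ values
on $W$.
\end{proof}

Together with (\ref{eq:conn}) and Lemma~\ref{lem:leaders}, this already gives
$m+d$ slots. To save slots, we let the sensors use the positions of their leaders
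modulo a finer sublattice than $\Lambda$. The next lemma shows that this removes
all obstructions of degree at least $\rho+2$. It is an explicit form of the fact
that the profinite group $\widehat{\Z}^\rho$ has strict cohomological dimension
at most $\rho+1$; see~\cite{serre}. That passing to a larger cyclic group allows
equivariant maps to spheres of lower dimension is known from work of
Meyer~\cite{meyer}. We write $\Gamma_M=(\Z/M\Z)^\rho$.

\begin{lemma}\label{lem:inflation}
Let $t=M^\rho$, let $A$ be a $\Gamma_M$-module, and let $j\ge\rho+2$. Then the
inflation map $H^j(\Gamma_M;A)\to H^j(\Gamma_{Mt};A)$ is zero.
\end{lemma}
\begin{proof}
A finite cyclic group with generator $\tau$ has a free resolution of $\Z$ with
one basis element in each degree. The boundary map is multiplication by $\tau-1$
in odd degrees, and by the sum $\nu$ of all group elements in positive even
degrees~\cite{brown}. The reduction $\Z/Mt\Z\to\Z/M\Z$ sends $\tau-1$ to $\tau-1$
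and $\nu$ to $t\nu$. Therefore reduction followed by multiplication by
$t^{\lfloor i/2\rfloor}$ in degree $i$ is a chain map between the two
resolutions.

We now take $\rho$-fold tensor products. Let $C$ be the resulting resolution for
$\Gamma_M$, and let $C'$ be the one for $\Gamma_{Mt}$ with its scalars reduced to
$\Z[\Gamma_M]$. Inflation is induced by the chain map $f\colon C'\to C$ that
multiplies the basis element of multidegree $(i_1,\dots,i_\rho)$ by
$t^{\lfloor i_1/2\rfloor+\dots+\lfloor i_\rho/2\rfloor}$. In total degree
$i\ge\rho+1$, one of the indices is at least $2$, so $f_i=tg_i$ for a module
homomorphism $g_i$. Since $C$ is torsion-free, we have
$\partial g_j=g_{j-1}\partial'$.

Let $z\colon C_j\to A$ be a cocycle. The order $t$ of $\Gamma_M$ annihilates
$H^j(\Gamma_M;A)$, so $tz=y\partial$ for some cochain $y$. Then
$$zf_j=(tz)g_j=y\,\partial g_j=(y\,g_{j-1})\,\partial'$$
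is a coboundary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Fix a surjective homomorphism $\Z^\rho\to G$. Since $\Z^d$ is free, the quotient
map $\Z^d\to G$ lifts to $\Z^\rho$. Hence it factors through $\Gamma_M$ whenever
$m$ divides $M$. By Lemmas~\ref{lem:leaders} and~\ref{lem:cubes}, it suffices to
find such an $M$ and a $\Gamma_M$-map from $E_d\Gamma_M$ to $X=X_{m+\kappa}$.

We show by induction on $j$, for $\kappa\le j\le d$, that there are a multiple
$M$ of $m$ and a $\Gamma_M$-map from the $j$-skeleton of $E\Gamma_M$ to $X$. For
$j=\kappa$, this follows from (\ref{eq:conn}) with $M=m$.

Suppose that we have such a map and that $\kappa\le j<d$. Then
$\kappa=\rho+1\ge2$, so $X$ is simply connected and $\pi_j(X)$ is a $G$-module.
Equivariant obstruction theory~\cite[Section~II.3]{dieck} assigns to our map a
class in $H^{j+1}(\Gamma_M;\pi_j(X))$, represented by evaluating the map on the
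boundaries of the $(j+1)$-simplices. If this class vanishes, then the restriction
of the map to the $(j-1)$-skeleton extends equivariantly to the
$(j+1)$-skeleton.

Put $t=M^\rho$ and compose our map with the simplicial map
$E\Gamma_{Mt}\to E\Gamma_M$ induced by reduction. The result is a
$\Gamma_{Mt}$-map on the $j$-skeleton of $E\Gamma_{Mt}$, whose obstruction class
is the inflation of the previous one. Since $j+1\ge\rho+2$, this class vanishes
by Lemma~\ref{lem:inflation}, which completes the induction. The $d$-skeleton of
$E\Gamma_M$ contains $E_d\Gamma_M$, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:two}
A local rule with $|N|+2$ slots exists in each of the following cases:
\begin{compactenum}[\rm(a)]
\item $N$ is a polyomino (a union of unit squares homeomorphic to a disk) that
tiles $\Z^2$ by translation;
\item $N$ is a box in $\Z^d$;
\item $N$ is the cross $\{0,\pm e_1,\dots,\pm e_d\}$;
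\item $N$ tiles $\Z^d$ by translation and $|N|$ is prime.
\end{compactenum}
Moreover, a local rule with four slots exists for every conflict set whose Cayley
graph is bipartite.
\end{corollary}
\begin{proof}
In case (a), the polyomino tiles by a sublattice~\cite{wvl,bn}, and $d=2$. In the
other cases the quotient can be taken cyclic. A box with $n_1,\dots,n_d$ points
along its sides is mapped bijectively to $\Z/|N|\Z$ by
$x\mapsto x_1+n_1x_2+n_1n_2x_3+\cdots$. For the cross, use
$x\mapsto\sum_i ix_i \bmod(2d+1)$, as in~\cite{golomb}.

For the last two claims, note that conflicts occur only within a coset of the
lattice generated by $S$, and that a local rule for this lattice can be run in
each coset separately. So we may assume that $S$ generates $\Z^d$. Then a tile of
prime size tiles by a sublattice, by a theorem of Szegedy~\cite{szegedy}. In the
bipartite case, the color class of $0$ is an admissible sublattice of index two.
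\end{proof}

For example, case (c) gives a distance-2 coloring of the $d$-dimensional grid
with $2d+3$ colors in $O(\log^*n)$ rounds. The optimum is $2d+1$, and the bound
$\Delta+1$ is $2d^2+2d+1$.

\section{Schedules with Fewer Spare Slots}
With fewer than $\kappa$ spare slots, some sensors may have to wait for distant
information. We now show that each spare slot reduces the proportion of these
sensors by one power of the distance.

\begin{theorem}\label{th:tail}
Let $\Lambda$ be an admissible sublattice of index $m$ for a conflict set in
$\Z^d$, and let $k\ge1$. Then there is a protocol with $m+k$ slots such that
$\Pr(R>r)\le r^{-k+o(1)}$ as $r\to\infty$.
\end{theorem}

In particular, two spare slots always give a finite expected radius. For the
proof we construct an $(\ell,k)$-sparse choice of leaders. A sensor follows
pointers of increasing length until it is told to stop. The next lemma provides
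the pointers at one scale. Its clustering by random balls is in the style
of~\cite{ls,mpvx}; the additional ingredient is that nearby clusters use
different thresholds for stopping.

\begin{lemma}\label{lem:scale}
Let $\ell\ge1$, $T\ge k$, and $r\ge4T\ell$ be integers. From the random labels in
$B(x,6r)$ one can compute, in a translation-invariant way, a point
$\psi(x)\in B(x,r)$ and a flag ``stop'' or ``go'' such that the following hold:
\begin{compactenum}[\rm(i)]
\item If a set $W$ of diameter at most $\ell$ contains a point with flag
``stop'', then the pair formed by $\psi(x)$ and the flag of $x$ takes at most
$k+1$ values on $W$.
\item The flag of $x$ is ``go'' with probability at most
$e^{-T/9^d}+(2dT^2\ell/r)^k$.
\end{compactenum}
\end{lemma}
\begin{proof}
Split each label into $T$ independent uniform labels. A point is an
\textit{$i$-center} if its $i$th label is smaller than that of every other point
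within distance $4r$. Let $D_i$ be the union of the disjoint balls of radius $r$
about the $i$-centers, and let $U$ be the complement of $D_1\cup\dots\cup D_T$.
For $x\notin U$, let $i(x)$ be the least $i$ with $x\in D_i$, and let $\psi(x)$
be the $i(x)$-center within distance $r$ of $x$. For $x\in U$, put $\psi(x)=x$.

Let $b_i(x)$ be the distance from $x$ to the nearest point $y$ such that exactly
one of $x,y$ lies in $D_i$. Put $w=2T\ell\le r/2$. Let $b(x)$ be the minimum of
three numbers: $w+1$, the distance from $x$ to $U$, and the $k$th smallest of
$b_1(x),\dots,b_T(x)$. Each $b_i$ is $1$-Lipschitz, and hence so is $b$. The flag
of $x$ is ``stop'' if and only if
$$x\notin U\quad\text{and}\quad b(x)>2\ell\,i(x).$$
All of this depends only on the labels within distance $w+5r\le6r$ of $x$.

(i) Let $x\in W$ have flag ``stop''. Then $b(x)>\ell$, so $W$ misses $U$ and at
most $k-1$ of the sets $D_i$ split $W$. Every value of $i(\cdot)$ on $W$ except
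the largest is the index of such a set, so $i(\cdot)$ takes at most $k$ values on
$W$. On $W$ it determines $\psi$, since distinct $i$-centers are more than $4r$
apart. An index $i$ can occur with both flags only if
$\min_Wb\le2\ell i<\max_Wb$. As $\max_Wb-\min_Wb\le\ell$, this holds for at most
one $i$.

(ii) If the flag of $x$ is ``go'', then $b(x)\le w$. So either $B(x,w)$ meets
$U$, or $b_i(x)\le w$ for at least $k$ indices $i$.

Each point is an $i$-center with probability $(8r+1)^{-d}$. The ball
$B(x,\lfloor r/2\rfloor)$ has at least $r^d$ points and contains at most one
$i$-center. It therefore contains one with probability at least $9^{-d}$, and in
this case $B(x,w)\subseteq D_i$. Different indices are independent, so $B(x,w)$
meets $U$ with probability at most $e^{-T/9^d}$.

If $b_i(x)\le w$, then some $i$-center has distance in $(r-w,r+w]$ from $x$. This
has probability at most $4wd(3r+1)^{d-1}(8r+1)^{-d}\le dw/r$. It happens for $k$
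indices with probability at most $(Tdw/r)^k=(2dT^2\ell/r)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
By (\ref{eq:conn}), there is a $G$-map $E_kG\to X_{m+k}$. Let $\ell$ be given by
Lemma~\ref{lem:leaders} with $\Gamma=G$. Put $\ell_1=\ell$ and
$$\beta_j=2^{j+j_0},\qquad T_j=\lceil9^dk\ln\beta_j\rceil,\qquad
r_j=\beta_j\ell_j,\qquad \ell_{j+1}=3r_j,$$
where $j_0$ is so large that $\beta_j\ge4T_j$ for all $j\ge1$. Split each label
into countably many independent ones, and apply Lemma~\ref{lem:scale} with the
parameters $\ell_j,T_j,r_j$ independently for each \textit{level} $j$. Call the
resulting maps $\psi_j$.

For a sensor $x$, put $x^0=x$ and $x^j=\psi_j(x^{j-1})$. Let $J(x)$ be the least
$j$ such that $x^{j-1}$ has flag ``stop'' at level $j$, and let
$\lambda(x)=x^{J(x)}$. The point $x^{j-1}$ is determined by the levels below $j$.
Since $r_j=3^{j-1}\ell\beta_1\cdots\beta_j$ and $T_j=O(j)$, property (ii) gives
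\begin{equation}\label{eq:levels}
\Pr(J(x)>j)\le\prod_{i=1}^j2\Bigl(\frac{2dT_i^2}{\beta_i}\Bigr)^k
\le r_j^{-k}\,e^{O(j\log(j+1))}.
\end{equation}
As $\log r_j=\Theta(j^2)$, the right-hand side is $r_j^{-k+o(1)}$. In particular,
$\lambda$ is almost surely defined everywhere.

Let $W$ have diameter at most $\ell$, and let $j$ be the minimum of $J$ on $W$.
Since $\ell_i+2r_i\le\ell_{i+1}$ for all $i$, the set $\{x^{j-1}\mid x\in W\}$
has diameter at most $\ell_j$. It contains a point with flag ``stop'' at level
$j$. No point of $W$ has stopped earlier, so $\lambda(x)$ is determined by $x^j$
and the flag of $x^{j-1}$ at level $j$. Property (i) now shows that $\lambda$ is
$(\ell,k)$-sparse, and Lemma~\ref{lem:leaders} yields a collision-free schedule
with $m+k$ slots.

The first $j$ levels for a sensor use only labels within distance
$r_1+\dots+r_{j-1}+6r_j\le7r_j$. Hence $R\le8r_j$ if $J(y)\le j$ for all
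$y\in B(0,\ell)$. By (\ref{eq:levels}), we obtain
$\Pr(R>8r_j)\le r_j^{-k+o(1)}$. The theorem follows because
$r_{j+1}=r_j^{1+o(1)}$.
\end{proof}

\section{Optimality of the Schedules}
A matching lower bound needs some assumption on the conflicts. For instance, if
$S$ lies on a line, then the problem is one-dimensional, whatever $\Lambda$ may
be. We call $S$ \textit{thick} for an admissible sublattice $\Lambda$ if there is
a set $Q$ of coset representatives of $\Lambda$ such that
$$\bigl(Q-Q+B(0,d)\bigr)\setminus\Lambda\subseteq S.$$
In other words, within a slightly enlarged fundamental domain, any two sensors
from different cosets are in conflict. We will see in Theorem~\ref{th:thick} that
this is typical for randomly chosen tiles.

\begin{theorem}\label{th:lower}
Let $S$ be thick for the admissible sublattice $\Lambda$ of index $m$, and let
$0\le k<\kappa$.
\begin{compactenum}[\rm(a)]
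\item If $k=0$, then there is no protocol with $m+k$ slots.
\item If $k\ge1$, then every protocol with $m+k$ slots has
$\Pr(R>r)=\Omega(r^{-k})$.
\item Every deterministic algorithm with $m+k$ slots needs $\Omega(n^{1/d})$
rounds on a torus of $n$ sensors.
\end{compactenum}
\end{theorem}

The proof uses a conserved quantity. It extends to higher degrees the winding
number arguments for 3-colorings of the grid~\cite{hsw,brandt,gjks}, and it uses
the observation from~\cite{gr} that a protocol only needs to terminate near the
boundary of a box.

Fix $S$, the number $q$ of slots, and an integer $k$ with $1\le k<d$. We regard
$\Z^k\subset\Z^{k+1}$ as the coordinate sublattices of $\Z^d$ spanned by the
first basis vectors. Let $s\ge0$ be an integer and let $A$ be an abelian group.
Consider a translation-invariant rule that assigns an element
$\varphi_c(\sigma)\in A$ to every unit $k$-cube $\sigma$ of $\Z^{k+1}$ and every
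collision-free assignment $c$ on the points of $\Z^d$ within distance $s$ of
$\sigma$.

For positive integers $L=(L_1,\dots,L_k)$, put
$\Pi_L=[0,L_1]\times\dots\times[0,L_k]$, and call a function
\textit{$L$-periodic} if it is invariant under $L_1e_1,\dots,L_ke_k$. If $c$ is
an $L$-periodic collision-free assignment on the \textit{slab}
$\Z^k\times\{-s,\dots,s\}^{d-k}$, then we let $\Phi(c)$ be the sum of
$\varphi_c(\sigma)$ over the unit $k$-cubes of $\Pi_L$. We call $\varphi$ a
\textit{flux of degree $k$} if the following conditions hold for some subgroup
$A_0\subseteq A$ and some prime $p$:
\begin{compactenum}[\bf F1.]
\item If $c$ is collision-free within distance $s$ of a unit $(k+1)$-cube of
$\Z^{k+1}$, then $\varphi_c$ sums to zero over the oriented boundary of this
cube.
\item We always have $\Phi(c)\in A_0$.
\item If $L=(t,\dots,t)$, where $t$ is sufficiently large and not divisible by
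$p$, then $\Phi(c)\notin t^kA_0$.
\end{compactenum}

\begin{lemma}\label{lem:flux}
If there is a flux of degree $k$, then every protocol with $q$ slots satisfies
$\Pr(R>r)=\Omega(r^{-k})$.
\end{lemma}
\begin{proof}
Let $r$ be large, in particular at least $s$ and at least the norm of every
vector in $S$. Put $\delta=\Pr(R>r)$ and $K=10r$. We consider only periods
$L\in[K,3K]^k$.

Call a random $L$-periodic labeling $\xi$ of $\Z^d$ \textit{locally independent}
if the labels in every cube with $K$ points per side are independent and uniform.
We run the protocol on $\xi$ up to radius $r$ and call a sensor \textit{decided}
if it has found a slot by then. Each sensor is undecided with probability
$\delta$. Almost surely, two decided sensors in conflict have different slots,
since the labels that they have read are independent and uniform. If all sensors
of the slab are decided, then we write $\Phi(\xi)$ for the value of $\Phi$ on
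their slots. Otherwise $\Phi(\xi)$ is undefined.

\textit{Step 1: $\Phi$ is nearly constant.}
Let $\xi$ and $\eta$ be locally independent labelings with the same period $L$
that are independent of each other. Put $\zeta(x)=\xi(x)$ if $x_{k+1}\le2r$, and
$\zeta(x)=\eta(x-5re_{k+1})$ otherwise. Then $\zeta$ is locally independent. The
protocol behaves on the slab as it does for $\xi$, and on the slab translated by
$5re_{k+1}$ as it does for $\eta$.

Cut $\Pi_L\times[0,5r]\subset\R^{k+1}$ into at most $6^k$ lattice boxes with sides
at most $5r$. The boundaries of these boxes are $k$-dimensional, so at most
$Cr^k$ sensors lie within distance $s$ of them, where $C$ depends only on $d$ and
$s$. Put $\varepsilon=Cr^k\delta$. With probability at least $1-\varepsilon$, all
these sensors are decided for $\zeta$. By periodicity, $\Phi(\xi)$ and
$\Phi(\eta)$ are then defined.

The labels of $\zeta$ within distance $2r$ of any one box are independent and
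uniform. We can extend them by fresh labels to an independent labeling of $\Z^d$.
For this labeling, the full protocol almost surely yields a collision-free
schedule, and this schedule agrees with the slots of the decided sensors within
distance $s$ of the box. So on our event, \textbf{F1} shows that $\varphi$ almost
surely sums to zero over the boundary of each box. When we add up these
equations, the inner faces cancel, and the lateral faces cancel by periodicity.
Hence
$$\Pr\bigl(\Phi(\xi)\text{ and }\Phi(\eta)\text{ are defined and equal}\bigr)\ge1-\varepsilon.$$

Seeking a contradiction, assume that $\varepsilon<1/6$. Let $\eta$ have
independent labels on one period. Conditioning on an independent copy $\xi$, we
find a value $a(L)\in A_0$ with $\Pr(\Phi(\eta)=a(L))\ge1-\varepsilon$. It
follows that every locally independent $L$-periodic labeling $\xi$ satisfies
\begin{equation}\label{eq:const}
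\Pr(\Phi(\xi)=a(L))\ge1-2\varepsilon>2/3.
\end{equation}

\textit{Step 2: $a(L)$ is additive in each period.}
We treat the first period and suppress the others from the notation. Let
$u,v\ge K$ and $u+v\le3K$. Take labelings $\xi$ and $\eta$ with first periods $u$
and $v$, each with independent labels on one period. Couple them so that they
agree where $|x_1|\le2r$, while the remaining labels of one period of each are
independent. Define $\zeta$ with first period $u+v$ by
$$\zeta(x)=\xi(x)\ \text{ for }0\le x_1<u,\qquad
\zeta(x)=\eta(x-ue_1)\ \text{ for }u\le x_1<u+v.$$
In the first direction, a label of $\zeta$ is repeated only at distances of at
least $\min(u,v)\ge K$. So $\zeta$ is locally independent. Furthermore, the first
of the two defining equations holds for $-2r\le x_1\le u+2r$, and the second for
$u-2r\le x_1\le u+v+2r$. Therefore $\Phi(\zeta)=\Phi(\xi)+\Phi(\eta)$ whenever all
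three terms are defined. By (\ref{eq:const}), with positive probability all three
take their typical values. Hence $a(u+v)=a(u)+a(v)$.

\textit{Step 3: divisibility.}
For $K\le u<2K$, Step 2 gives $a(u+1)+a(K)=a(u)+a(K+1)$. Thus
$a(u)=a(K)+(u-K)b$ on $[K,2K]$, where $b=a(K+1)-a(K)$. Since $a(2K)=2a(K)$, we
get $a(K)=Kb$, so that
$$a(u)=u\,\bigl(a(K+1)-a(K)\bigr)\qquad(K\le u\le2K).$$
We apply this identity in each of the $k$ variables in turn. It shows that, for
$K\le t\le2K$, the value $a(t,\dots,t)$ is $t^k$ times an alternating sum of
values of $a$. Hence it lies in $t^kA_0$. By (\ref{eq:const}), this value is
attained by some collision-free assignment on the slab. One of $t=K$ and $t=K+1$
is not divisible by $p$, which contradicts \textbf{F3}. We conclude that
$\delta\ge r^{-k}/(6C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $q=m+k$. Let $Q$ be as in the definition of thickness, and let $s$ be the
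largest norm of a point in $Q$. Given a collision-free assignment $c$ that is
defined on $x+Q$, let $F(x)$ be the vertex of $X_q$ that gives each coset $g$ the
slot of the unique point of $x+Q$ in $g$. Thickness has the following
consequence:
\begin{equation}\label{eq:cell}
\text{on any set of diameter at most $d$, the values of $F$ lie in one cell of $X_q$.}
\end{equation}
Translating $c$ and $x$ by $v$ replaces $F(x)$ by $\bar vF(x)$.

(a) If $k=0$, then the cells of $X_q$ are points, so $F$ is constant by
(\ref{eq:cell}). Hence $c$ is constant on the cosets of $\Lambda$. We saw in
Section~2 that no protocol produces such schedules.

(b) We have $1\le k\le\rho$ and $k<d$, and we construct a flux of degree $k$.
There is a prime $p$ such that $G/pG$ has dimension $\rho$ over $\F_p$. After
permuting the coordinates, we may assume that the images of $e_1,\dots,e_k$ in
$G/pG$ are linearly independent. Choose homomorphisms $\chi_i\colon G\to\F_p$ such
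that the $k\times k$ matrix $(\chi_i(\bar e_j))$ is the identity.

The quotient $Y=X_q/G$ is a CW complex of dimension $k$, and $X_q\to Y$ is a
covering. Since cells are convex, (\ref{eq:cell}) allows us to extend $F$ to unit
cubes by multilinear interpolation. Let $\bar F$ be the composition of $F$ with
$X_q\to Y$. Let $A$ be the group of cubical singular $k$-chains of $Y$ modulo
boundaries, and let $A_0=H_k(Y;\Z)\subseteq A$. We define $\varphi_c(\sigma)$ to
be the class of the singular cube $\bar F|_\sigma$. This rule is
translation-invariant because we have divided by $G$. Condition \textbf{F1} holds
because $\bar F$ is defined on the whole $(k+1)$-cube. If $c$ is $L$-periodic on
the slab, then $\bar F$ induces a map from the torus
$\R^k/(L_1\Z\times\dots\times L_k\Z)$ to $Y$, and $\Phi(c)$ is the image of the
fundamental class. This proves \textbf{F2}.

For \textbf{F3}, let $L=(t,\dots,t)$ with $t$ not divisible by $p$. We first show
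that $\Phi(c)\ne0$. Composing the monodromy $\pi_1(Y)\to G$ of the covering with
$\chi_i$ gives a class $z_i\in H^1(Y;\F_p)$. The $j$th coordinate loop of the
torus lifts to a path from $F(0)$ to $F(te_j)=(t\bar e_j)F(0)$. So the classes
$\bar F^*z_i$ are $t$ times the standard basis of the first cohomology of the
torus. Consequently, the cup product $z_1\cdots z_k$ takes the value
$\pm t^k\ne0$ in $\F_p$ on $\Phi(c)$.

Next we show that $\Phi(c)$ is small. Divide $[0,t]$ into $\lceil t/d\rceil$
intervals with integer endpoints and lengths at most $d$. This divides $\R^k$
periodically into boxes. Triangulate each box in the standard way into $k!$
simplices, and let $F'$ be the map that is affine on these simplices and agrees
with $F$ at their vertices. By (\ref{eq:cell}), on each box the maps $F$ and $F'$
take values in one convex cell. The straight-line homotopy between them therefore
stays in $X_q$. Since $G$ acts linearly, it descends to a homotopy of maps from
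the torus to $Y$. So we may compute $\Phi(c)$ from $F'$.

As $Y$ has dimension $k$, the group $A_0$ is a subgroup of the free abelian group
on the $k$-cells of $Y$. The coefficient of a cell in $\Phi(c)$ is the signed
number of preimages of a generic point of that cell. Each simplex is mapped
affinely into one cell of $X_q$, whose interior embeds in $Y$, and so it contains
at most one such preimage. Thus every coefficient of $\Phi(c)$ has absolute value
at most $k!\,\lceil t/d\rceil^k$. Since $k!<d^k$, this is less than $t^k$ for
large $t$. A nonzero element with such coefficients does not lie in $t^kA_0$.
This proves \textbf{F3}, and Lemma~\ref{lem:flux} gives the claim.

(c) Suppose that an algorithm for the torus of side $t$ inspects the identifiers
only up to distance $r$. Put $h=2r+\max_{v\in S}\|v\|$, and assume that
$2h+1\le t$. Then $h$-local identifiers on $\Z^d$ take values in $[n]$. If
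$x-y\in S$, then they are distinct on $B(x,r)\cup B(y,r)$, and this pattern occurs
in a valid input on the torus. Hence the algorithm is a local rule. It yields a
protocol whose tail decays faster than any power of $r$, contrary to (a) or (b).
Therefore $2h+1>t$, that is, $r\ge t/4-O(1)$.
\end{proof}

It remains to see that thick conflict sets arise from prototiles that tile.

\begin{theorem}\label{th:thick}
For every $d$ there is an $m_0$ with the following property. For every sublattice
$\Lambda\subset\Z^d$ of index $m\ge m_0$, there is a prototile $N$, not
necessarily connected, such that its translates by $\Lambda$ tile $\Z^d$ and
$S_N$ is thick for $\Lambda$.
\end{theorem}
\begin{proof}
Let $Q\ni0$ be the set of lattice points in the half-open parallelepiped spanned
by a basis of $\Lambda$. Put $D=Q-Q+B(0,d)$ and $V=Q+D$. The set $Q+Q-Q$ is
covered by $3^d$ translates of $Q$, so $V$ is covered by $C=(6d+3)^d$ translates
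of $Q$. Hence $V$ contains between $1$ and $C$ points of each coset, and
$|D|\le|V|\le Cm$. We form $N$ by choosing one point of $V$ from each coset,
uniformly and independently.

Let $v\in D\setminus\Lambda$. Since $\bar v\ne0$, the group $G$ contains at least
$m/3$ disjoint pairs $\{\bar x,\bar x+\bar v\}$ with $x\in Q$. Both $x$ and $x+v$
lie in $V$, and both are chosen with probability at least $C^{-2}$, independently
for the different pairs. Therefore $S_N$ fails to contain $D\setminus\Lambda$
with probability at most $Cm(1-C^{-2})^{m/3}$, which tends to $0$ as
$m\to\infty$. Translating $N$ so that it contains $0$ does not change $S_N$.
\end{proof}

Thickness is not necessary for the lower bounds. Our last result shows that two
spare slots cannot be replaced by one in Corollary~\ref{cor:two}(a).

\begin{theorem}\label{th:tromino}
For the L-tromino $N=\{0,e_1,e_2\}$ in $\Z^2$, every protocol with four slots
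satisfies $\Pr(R>r)=\Omega(1/r)$, and every deterministic algorithm with four
slots needs $\Omega(\sqrt n)$ rounds on a torus of $n$ sensors.
\end{theorem}
\begin{proof}
The conflict graph is the triangular lattice, and we use the known height
function for its 4-colorings~\cite{mn}. Let $\omega$ be a primitive cube root of
unity, and identify the slots with $\Z[\omega]/2\Z[\omega]=\F_4$. Orient the
edges along $e_1$, $e_2-e_1$, and $-e_2$, so that every triangle is a directed
cycle. Give an edge from $x$ to $y$ the cube root of unity that is congruent to
$c(x)+c(y)$ modulo $2$, and give the reversed edge the negative of this value.
The sum around any triangle is $1+\omega+\omega^2=0$. A unit square consists of
two triangles, so \textbf{F1} holds with $k=1$ and $s=0$.

For period $t$, the value $\Phi(c)$ is a sum of $t$ cube roots of unity. It lies
in $A_0=2\Z[\omega]$, because modulo $2$ every slot along the period is counted
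twice. It is congruent to $t$ modulo $1-\omega$, and so it is nonzero if $t$ is
not divisible by $3$. Finally, $|\Phi(c)|\le t$, whereas the nonzero elements of
$tA_0$ have absolute value at least $2t$. Thus \textbf{F2} and \textbf{F3} hold
with $p=3$. The claims follow from Lemma~\ref{lem:flux} and the argument for
Theorem~\ref{th:lower}(c).
\end{proof}

\section{Conclusions}
We have shown that a sublattice schedule can be replaced by one that the sensors
compute locally, at a cost of $\kappa=\min(d,\rho+1)$ slots. This cost does not
depend on the size or the shape of the prototile. For thick conflict sets, the
effect of $k$ spare slots is as follows.
\begin{center}
\begin{tabular}{lll}
spare slots & best tail $\Pr(R>r)$ & deterministic rounds\\ \hline
$k=0$ & no protocol exists & $\Omega(n^{1/d})$\\
$1\le k<\kappa$ & $r^{-k+o(1)}$ & $\Omega(n^{1/d})$\\
$k\ge\kappa$ & at most $1/\mathrm{tower}(\Omega(r))$ & $O(\log^*n)$
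\end{tabular}
\end{center}

Several questions remain. The radius of the local rule in
Theorem~\ref{th:local} depends on a map supplied by obstruction theory, and we
have not estimated it. For a given prototile whose conflict set is not thick,
fewer spare slots may suffice; we do not know, for example, whether the planar
cross has a local rule with six slots instead of seven. Finally, our method
starts from a sublattice. It would be interesting to know whether a number of
spare slots depending only on $d$ suffices for prototiles that tile, but not by a
sublattice.

\small
\begin{thebibliography}{99}

\bibitem{bk}
E.~Babson and D.N. Kozlov.
\newblock Complexes of graph homomorphisms.
\newblock {\em Israel J. Math.}, 152:285--312, 2006.

\bibitem{bss}
I.~B\'ar\'any, S.B. Shlosman, and A.~Sz\H{u}cs.
\newblock On a topological generalization of a theorem of Tverberg.
\newblock {\em J. London Math. Soc. (2)}, 23:158--164, 1981.

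\bibitem{bn}
D.~Beauquier and M.~Nivat.
\newblock On translating one polyomino to tile the plane.
\newblock {\em Discrete Comput. Geom.}, 6:575--592, 1991.

\bibitem{bep}
N.~Bousquet, L.~Esperet, and F.~Pirot.
\newblock Distributed algorithms for fractional coloring.
\newblock arXiv:2012.01752, 2020.

\bibitem{brandt}
S.~Brandt, J.~Hirvonen, J.H. Korhonen, T.~Lempi\"ainen, P.R.J. \"Osterg{\aa}rd,
C.~Purcell, J.~Rybicki, J.~Suomela, and P.~Uzna\'nski.
\newblock LCL problems on grids.
\newblock In {\em PODC}, 2017. Full version arXiv:1702.05456.

\bibitem{brown}
K.S. Brown.
\newblock {\em Cohomology of Groups}.
\newblock Springer, 1982.

\bibitem{chang}
Y.-J. Chang, G.~Mishra, H.T. Nguyen, M.~Yang, and Y.-C. Yeh.
\newblock A tight lower bound for 3-coloring grids in the online-LOCAL model.
\newblock In {\em PODC}, 2024.

\bibitem{dieck}
T.~tom Dieck.
\newblock {\em Transformation Groups}.
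\newblock De Gruyter, 1987.

\bibitem{gj}
S.~Gao and S.~Jackson.
\newblock Countable abelian group actions and hyperfinite equivalence relations.
\newblock {\em Invent. Math.}, 201:309--383, 2015.

\bibitem{gjks}
S.~Gao, S.~Jackson, E.~Krohne, and B.~Seward.
\newblock Continuous combinatorics of abelian group actions.
\newblock arXiv:1803.03872, 2018.

\bibitem{gw}
S.~Gao and T.~Wang.
\newblock Strong marker sets for arbitrary generating sets.
\newblock arXiv:2606.15627, 2026.

\bibitem{golomb}
S.W. Golomb and L.R. Welch.
\newblock Perfect codes in the Lee metric and the packing of polyominoes.
\newblock {\em SIAM J. Appl. Math.}, 18:302--317, 1970.

\bibitem{ggrt}
J.~Greb\'{\i}k, R.~Greenfeld, V.~Rozho\v{n}, and T.~Tao.
\newblock Measurable tilings by abelian group actions.
\newblock {\em Int. Math. Res. Not.}, 2023.

\bibitem{gr}
J.~Greb\'{\i}k and V.~Rozho\v{n}.
\newblock Local problems on grids from the perspective of distributed
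algorithms, finitary factors, and descriptive combinatorics.
\newblock arXiv:2103.08394, 2021.

\bibitem{hsw}
A.E. Holroyd, O.~Schramm, and D.B. Wilson.
\newblock Finitary coloring.
\newblock {\em Ann. Probab.}, 45:2867--2898, 2017. arXiv:1412.2725.

\bibitem{klw}
A.~Klappenecker, H.~Lee, and J.L. Welch.
\newblock Scheduling sensors by tiling lattices.
\newblock arXiv:0806.1271, 2008.

\bibitem{linial}
N.~Linial.
\newblock Locality in distributed graph algorithms.
\newblock {\em SIAM J. Comput.}, 21:193--201, 1992.

\bibitem{ls}
N.~Linial and M.~Saks.
\newblock Low diameter graph decompositions.
\newblock {\em Combinatorica}, 13:441--454, 1993.

\bibitem{mf}
F.~Martinez-Figueroa.
\newblock Generalized Borsuk graphs.
\newblock Preprint, 2021.

\bibitem{meyer}
D.M. Meyer.
\newblock $\Z/p$-equivariant maps between lens spaces and spheres.
\newblock {\em Math. Ann.}, 312:197--214, 1998.

\bibitem{mpvx}
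G.L. Miller, R.~Peng, A.~Vladu, and S.C. Xu.
\newblock Improved parallel algorithms for spanners and hopsets.
\newblock In {\em SPAA}, 2015.

\bibitem{mn}
C.~Moore and M.E.J. Newman.
\newblock Height representation, critical exponents, and ergodicity in the
four-state triangular Potts antiferromagnet.
\newblock {\em J. Stat. Phys.}, 99:629--660, 2000.

\bibitem{serre}
J.-P. Serre.
\newblock {\em Galois Cohomology}.
\newblock Springer, 1997.

\bibitem{szegedy}
M.~Szegedy.
\newblock Algorithms to tile the infinite grid with finite clusters.
\newblock In {\em FOCS}, 1998.

\bibitem{wang}
R.~Wang.
\newblock Continuous graph homomorphisms of higher dimensional abelian group
actions.
\newblock arXiv:2609.39824, 2026.

\bibitem{wvl}
H.A.G. Wijshoff and J.~van Leeuwen.
\newblock Arbitrary versus periodic storage schemes and tessellations of the
plane using one type of polyomino.
\newblock {\em Inform. and Control}, 62:1--25, 1984.

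\end{thebibliography}

\end{document}
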